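# A Short Proof of Speech Decomposition via Triple Information Bottleneck, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An utterance can be modeled by four independent components: content, rhythm, pitch and timbre. The main theorem of SpeechSplit (Qian et al., 2020) states that an optimal autoencoder with three exactly tuned bottlenecks stores content, rhythm and pitch in separate codes. However, the theorem is false as stated, and four fair bits refute it. In this paper, we prove its full conclusion under an explicit non-degeneracy condition, which almost every source distribution satisfies. The proof consists of one entropy count, one exchange of coordinates and a short elimination. Under a pointwise form of the resampling assumption, we also describe the optima for every source distribution, and determine exactly when the original conclusion holds.

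## 1. Introduction

A speech signal tells the listener what is said, with what timing, with what intonation and in whose voice. These components are called *content*, *rhythm*, *pitch* and *timbre*. A representation that stores them separately allows one of them to be edited while the others stay fixed.

SpeechSplit (Qian et al., 2020) learns such a representation with three encoders, two of which see a randomly resampled input. Its Theorem 1 asserts that if each code has exactly the entropy of its intended component, then optimal reconstruction forces each code to be a relabeling of that component. The published argument has five lemmas, and treats the three codes by three separate chains of conditional entropies.

However, an entropy constraint fixes only how much a code carries. A rhythm bit and the XOR of that bit with a pitch bit can have the same entropy, and they serve a decoder that knows the pitch equally well. This gives a counterexample (section 4.2), so **the theorem cannot be proved in its stated generality**. What, then, is true, and how simply can it be shown?

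In this paper, we show that the failure comes from numerical coincidences among the source probabilities. Theorem 1 excludes these coincidences and obtains the original conclusion, for every optimum, from one short argument that handles the three codes together. Theorem 2 allows every source distribution, and uses a stronger resampling assumption to identify exactly what can go wrong.

## 2. Related Work

**Information Bottlenecks for Speech** AutoVC (Qian et al., 2019) uses a tuned bottleneck to remove timbre, and Polyak & Wolf (2019) use random resampling to disturb rhythm. Qian et al. (2020) combine the two. The model below is theirs, and so is the elimination argument that closes our proof. Chan et al. (2022) repeat that argument informally and reduce the need for tuning. We know of no later proof or correction of the theorem.

**Non-Identifiability** Hyvärinen & Pajunen (1999) and Locatello et al. (2019) show that independence alone does not identify continuous latent factors. Szabó et al. (2018) describe the *reference ambiguity*, in which the meaning of one code depends on another factor. Our counterexample is an instance of this ambiguity, built from the one-time pad (Shannon, 1949). On the positive side, von Kügelgen et al. (2021) isolate latent factors through invariance to augmentation, an idea that also appears in the proof of Theorem 2.

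**Discrete Independent Components** Obtaining independent codes by minimizing a sum of entropies goes back to Barlow et al. (1989). Shaham et al. (2022, Lemma 4.1) use an entropy count close to our first step, and recover a hidden factor conditionally on an observed one. Yeredor (2011) shows that uniform sources are the obstruction to identifying linear mixtures over prime fields. Painsky et al. (2016) recover independent binary components from the sorted list of joint probabilities. Our second step shares their idea that the probabilities themselves reveal the components, but it does not fix the code alphabets. None of the results in this section is needed in our proofs.

## 3. Background: Equality Cases of Entropy

All components and codes are discrete with finite Shannon entropy, and their alphabets may be countably infinite. Values of probability zero are discarded, and identities between random variables hold almost surely. We say that $Y$ *determines* $T$ if $T$ is a function of $Y$. Two variables are *equivalent* if each determines the other. We use two textbook facts (Cover & Thomas, 2006, chapter 2).

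**Functions** If $Y$ determines $T$, then $H(T)\le H(Y)$, with equality exactly when they are equivalent.

**Subadditivity** We have $H(Y_1,\dots,Y_n)\le\sum_i H(Y_i)$, with equality exactly when the $Y_i$ are independent.

## 4. The Decomposition Theorem

### 4.1 Problem Formulation

Let content $C$, rhythm $R$, pitch $F$ and timbre $V$ be independent. The speech $S$, the speaker identity $U$ and the pitch contour $P$ are

$$S=g_s(C,R,F,V),\qquad U=g_u(V),\qquad P=g_p(F,R),$$

where $g_s$ and $g_u$ are one-to-one. Let $A$ denote random resampling. Its randomness is independent of the components, and may be shared between its uses. The codes and the reconstruction are

$$Z_c=E_c(A(S)),\quad Z_r=E_r(S),\quad Z_f=E_f(A(P)),\quad \hat S=D(Z_c,Z_r,Z_f,U),$$

where the encoders and the decoder are arbitrary functions. The bottleneck condition is

$$H(Z_c)=H(C),\qquad H(Z_r)=H(R),\qquad H(Z_f)=H(F).\tag{1}$$

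An *optimum* is a system that satisfies (1) and minimizes $\mathbb E\|\hat S-S\|_2^2$. It is *disentangled* if

$$Z_c=h_c(C),\qquad Z_r=h_r(R),\qquad Z_f=h_f(F)\tag{2}$$

for one-to-one maps $h_c,h_r,h_f$. There are three assumptions on resampling.

*Assumption 1:* For all $r_1\ne r_2$,
$$\Pr[A(g_s(C,r_1,F,V))=A(g_s(C,r_2,F,V))]>0.$$

*Assumption 2:* $A(S)$ determines $C$ and $F$.

*Assumption 3:* $A(P)$ determines $F$, and does not determine $R$ unless $R$ is constant.

The displayed form of Assumption 3 in Qian et al. (2020) says only that $P$ determines $F$. The form above is the one described in their section 4.4 and used in their proof. Its first half is necessary for (2). Its second half can be replaced by $H(R)\neq H(F)$ in Theorem 1, as shown in appendix B.2.

### 4.2 The Published Statement and Its Limitations

The published theorem claims that, under these assumptions, every optimum is disentangled.

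**A Counterexample** Let $C,R,F,V$ be independent fair bits, and let $U=V$. Let $S$ consist of $1+R$ copies of the frame $(1,C,F,V)$, and let $P$ consist of $1+R$ copies of the frame $(1,F)$. Pad both with zeros to two frames. With probability $1/2$, the operation $A$ leaves its input unchanged. Otherwise, it squeezes the nonzero part to a single frame.

Squeezing makes the two rhythms coincide and preserves the entries of the frame, so Assumptions 1–3 hold. Now take

$$Z_c=C,\qquad Z_r=R\oplus F,\qquad Z_f=F.$$

Each code is a fair bit, so (1) holds. The decoder computes $R=Z_r\oplus Z_f$ and reconstructs $S$ exactly, so the system is an optimum. Yet $Z_r$ is independent of $R$, and (2) fails.

**The Gap in the Published Proof** The third lemma in appendix A of Qian et al. (2020) passes from $H(R\mid Z_r)>0$ to $H(R\mid Z_r,A(S),A(P))>0$. It relies on their second lemma, which concerns functions of $R$ alone, whereas $Z_r$ is a function of all of $S$. In the example, the first entropy is one bit and the second is zero.

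### 4.3 Why Do Generic Sources Decompose?

The intuition behind SpeechSplit treats each component as a block that must travel whole through one encoder. If this is granted, only one arrangement of the blocks is possible. What is missing is a reason why blocks cannot be split or mixed.

The reason lies in the probabilities. An exact bottleneck leaves no room for redundancy, so the codes are independent. Exchanging one code between two utterances therefore preserves the product of their probabilities. Exchanging whole components also preserves this product, and for a generic source nothing else does.

Formally, let $p$ be the probability mass function of $X=(C,R,F)$. We call the source *generic* if, for all values $x,x',y,y'$ of $X$,

$$p(x)p(x')=p(y)p(y')\quad\Longrightarrow\quad\{x_i,x_i'\}=\{y_i,y_i'\}\ \text{ for } i=1,2,3.\tag{3}$$

This is a coordinatewise version of the Sidon condition from additive number theory. It places no restriction on the speaker distribution.

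**Theorem 1.** *Suppose Assumptions 1–3 hold. Then a disentangled optimum exists. If the source is generic, every optimum is disentangled.*

Appendix A contains the complete proof.

## 5. Scope of the Theorem

In this section, we examine how much condition (3) excludes, and what remains true without it.

### 5.1 Which Sources Are Generic?

If $C,R,F$ are bits with odds $2$, $3$ and $5$, then $p(c,r,f)\propto 2^c3^r5^f$, and (3) follows from unique factorization. More generally, on any fixed finite alphabets, (3) holds for Lebesgue-almost every choice of the three marginal distributions. Appendix B.1 proves this together with its analogue for countable alphabets.

The condition does exclude some natural models, such as those with a nonconstant uniform component among $C,R,F$. The next result covers them.

### 5.2 Removing Genericity

Assumption 1 only requires each pair of rhythms to be confusable in some context $(c,f,v)$. Its pointwise form requires this in every context, and for both resampled inputs.

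*Assumption 1′:* For all $c,f,v$ and all $r_1\ne r_2$,
$$\Pr[A(g_s(c,r_1,f,v))=A(g_s(c,r_2,f,v))]>0,\qquad \Pr[A(g_p(f,r_1))=A(g_p(f,r_2))]>0.$$

A *symmetry* of a component is a permutation of its values that preserves their probabilities. A component has a *tie* if two of its values are equally likely.

**Theorem 2.** *Suppose Assumptions 1′, 2 and 3 hold. For any source distribution, every optimum has the form*

$$Z_f=h_f(F),\qquad Z_c=h_c(\sigma_{F,V}(C)),\qquad Z_r=h_r(\pi_{C,F,V}(R)),\tag{4}$$

*where $h_c,h_r,h_f$ are one-to-one, each $\sigma_{f,v}$ is a symmetry of $C$, and each $\pi_{c,f,v}$ is a symmetry of $R$. If $F$ is not constant, then all optima are disentangled if and only if neither $C$ nor $R$ has a tie.*

The proof is in appendix B.3. The example in section 4.2 satisfies Assumption 1′, so strengthening the resampling assumption in this way does not by itself rescue the published statement.

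### 5.3 Varying the Resampling Assumption

Assumption 1 would not suffice for Theorem 2. Modify the example in section 4.2 so that $C$ and $R$ are both Bernoulli$(1/3)$, and so that $A$ never squeezes a spectrogram with $V=1$. Assumptions 1–3 still hold, and neither $C$ nor $R$ has a tie. Set $Z_f=F$, and let $(Z_c,Z_r)$ equal $(C,R)$ when $V=0$ and $(R,C)$ when $V=1$. This system satisfies (1) and permits exact decoding, but it is not disentangled.

## 6. Conclusion

We draw three lessons. First, exact bottlenecks and random resampling do not force disentanglement for every source. Second, they do force it for generic sources, because independent codes cannot divide a generic component among themselves. Third, when resampling confuses rhythms in every context, the only remaining ambiguity is a context-dependent exchange of equally likely values. Like the original statement, these results concern exact optima and exact entropies. A quantitative version for approximate bottlenecks is left for future work.

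## A. Proof of Theorem 1

By Assumptions 2 and 3, the encoders can output $C$, $R$ and $F$ themselves. This choice satisfies (1) and permits zero loss, so a disentangled optimum exists. Now fix any optimum, which must also have zero loss, and write $Z=(Z_c,Z_r,Z_f)$.

**Step 1: The codes are independent.** Since $(Z,U)$ determines $S$,

$$H(S)\le H(Z,U)\le H(Z_c)+H(Z_r)+H(Z_f)+H(U)=H(S),$$

where the last equality uses (1) and the independence of the components. Both inequalities are therefore equalities. Hence $(Z,U)$ is equivalent to $S$, and so to $(X,U)$, and the variables $Z_c,Z_r,Z_f,U$ are independent.

**Step 2: Each component is determined by a single code.** Let $q$ be the mass function of $Z$. By Step 1, it is a product distribution, supported on a product set. Corresponding values of $(Z,U)$ and $(X,U)$ are equally likely, and cancelling the probability of $U$ gives $q(Z)=p(X)$. Taking $x=x'$ and $y=y'$ in (3) shows that $p$ is one-to-one. Thus $X=\xi(Z)$, where $\xi=p^{-1}\circ q$.

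Let $\tau$ be a nonconstant coordinate of $\xi$. Since its domain is a product set, $\tau$ varies with some one code while the other two are held fixed. Write $z=(a,b)$, where $a$ is that code, and choose $b_0$ so that $\tau(\cdot,b_0)$ is nonconstant. Given any $(a,b)$, choose $a'$ with $\tau(a',b_0)\ne\tau(a,b_0)$. Independence gives

$$q(a,b_0)\,q(a',b)=q(a',b_0)\,q(a,b).$$

Because $q=p\circ\xi$, condition (3) yields $\tau(a,b_0)\in\{\tau(a',b_0),\,\tau(a,b)\}$. The first option was excluded, so $\tau(a,b)=\tau(a,b_0)$. Thus $\tau$ depends on $a$ alone.

**Step 3: Each component is in its own code.** A constant component is determined by every code. For nonconstant components, we eliminate the two wrong codes. Once a component is determined by its own code, (1) makes the two equivalent.

- If $R=\psi(A(S))$, then conditioning on $R=r$ gives $\psi(A(g_s(C,r,F,V)))=r$ for every $r$, contrary to Assumption 1. So $Z_c$ does not determine $R$. By Assumption 3, neither does $Z_f$. Hence $Z_r$ is equivalent to $R$.
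- $C$ is independent of $Z_r$, and also of $Z_f=E_f(A(g_p(F,R)))$. Hence $Z_c$ is equivalent to $C$.
- $F$ is independent of $Z_r$ and of $Z_c$. Hence $Z_f$ is equivalent to $F$.

This is (2). ∎

## B. Additional Proofs

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 Almost Every Source Is Generic

Fix finite or countable alphabets for $C$, $R$ and $F$, regarded as disjoint. Give each letter $\ell$ an independent positive random weight $w_\ell$ that has a density, in such a way that the weights are almost surely summable. Normalize within each alphabet to obtain the three marginals.

Consider $x,x',y,y'$ for which the conclusion of (3) fails. In the equation $p(x)p(x')=p(y)p(y')$ the normalizing constants cancel. What remains is a finite product $\prod_\ell w_\ell^{n_\ell}=1$, with integer exponents that are not all zero. Choose $\ell$ with $n_\ell\neq0$. Given the other weights, only one value of $w_\ell$ solves the equation, so the equation has probability zero. There are countably many quadruples, so (3) holds almost surely.

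On finite alphabets, standard exponential weights give the uniform distribution on each probability simplex. This proves the claim about Lebesgue measure. ∎

### B.2 Replacing the Second Half of Assumption 3

The proof of Theorem 1 uses this half only to show that $Z_f$ does not determine a nonconstant $R$. Suppose instead that $H(R)\ne H(F)$, and that $Z_f$ does determine a nonconstant $R$.

Using Step 2, assign each component to one code that determines it, with $R$ assigned to $Z_f$. The entropy of each code is at least the sum of the entropies of its assigned components. The totals agree by (1), so equality holds for each code. A nonconstant $C$ cannot be assigned to $Z_f$, because the two are independent. Hence $H(F)=H(Z_f)$ equals either $H(R)$ or $H(R)+H(F)$, and both are impossible. ∎

### B.3 Proof of Theorem 2

**Lemma 2.1.** *Let $T$ and $Y$ be independent. Suppose that $W=\varphi(T,Y)$ is independent of $Y$, and that $H(W)=H(T)$. Then $W=h(\sigma_Y(T))$, where $h$ is one-to-one and each $\sigma_y$ is a symmetry of $T$.*

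*Proof.* For each $y$, the variable $\varphi(T,y)$ has the distribution of $W$, and hence the entropy of $T$. So $\varphi(\cdot,y)$ is a probability-preserving bijection from the values of $T$ to those of $W$. Fix $y_0$, and set $h=\varphi(\cdot,y_0)$ and $\sigma_y=h^{-1}\circ\varphi(\cdot,y)$. ∎

**The Form of an Optimum** Step 1 of appendix A does not use genericity. It shows that $Z_c,Z_r,Z_f,U$ are independent, and that each code is a function $Z_j=\varphi_j(C,R,F,V)$. Conditioning on the components gives

$$E_c(A(g_s(c,r,f,v)))=\varphi_c(c,r,f,v),\qquad E_f(A(g_p(f,r)))=\varphi_f(c,r,f,v)$$

with probability one over the resampling. The second identity shows that $\varphi_f$ does not depend on $c$ or $v$. By Assumption 1′, neither $\varphi_c$ nor $\varphi_f$ depends on $r$. Hence $Z_f=h_f(F)$, and $h_f$ is one-to-one by (1).

Next, $Z_c$ is a function of $(C,F,V)$. It is independent of $(Z_f,U)$, which is equivalent to $(F,V)$. Lemma 2.1 with $T=C$ and $Y=(F,V)$ gives the formula for $Z_c$ in (4).

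It follows that $(Z_c,Z_f,U)$ is equivalent to $(C,F,V)$, so $Z_r$ is independent of $(C,F,V)$. Lemma 2.1 with $T=R$ and $Y=(C,F,V)$ completes (4).

**The Role of Ties** If neither $C$ nor $R$ has a tie, every symmetry is the identity, and (4) reduces to (2).

Conversely, suppose that $F$ is not constant and that one of $C,R$ has a tie. Fix a value $f_0$ of $F$. Start from the codes $(C,R,F)$, and exchange the two tied values in the corresponding code exactly when $F=f_0$. The rhythm encoder can do this because it sees $S$, and the content encoder can do it by Assumption 2. The distribution of the modified code is unchanged, so (1) holds. The decoder reads $F$ from $Z_f$ and undoes the exchange, so the loss is zero. But the modified code is not a function of its component alone, so this optimum is not disentangled. ∎
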